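# Sharp Sample Complexity of Fine-Tuned Threshold Networks and the Capacity of Committee Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

Fine-tuning keeps the weights of a network close to those learned on a source task. We determine how much this reduces overfitting for a majority vote of $k$ threshold units on standard Gaussian inputs in $\mathbb R^n$. Suppose that $n\ge 2k$, the pretrained weight vectors are orthonormal, and each may rotate by an angle $\theta$. At any fixed accuracy, the number of target examples needed for uniform convergence is, up to constant factors,

$$k+n\min\{\theta^2k^{3/2},\theta k\}\,\log\Big(2+\min\Big\{k,\frac1{(\pi/4-\theta)_+}\Big\}\Big).$$

This answers a question of McNamara and Balcan in this setting, and shows that their dimension-free PAC-Bayes bound has no counterpart for the deterministic class. Our methods also apply to the storage of randomly labeled Gaussian examples. The tree committee machine stores $O(1)$ examples per weight, and the fully connected machine (with $n\ge2k$) stores $\Theta(\log k)$. Both results refute the $\sqrt{\log k}$ growth predicted by replica calculations in the 1990s.

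## 1. Introduction

When labeled data for a target task is scarce, it is common to take a network trained on a source task and adjust its weights only slightly. The restricted search is expected to overfit less than training from scratch. Three questions arise:

- How many target examples does a given amount of movement cost?
- At what radius is the benefit of the restriction lost?
- Can the guarantee be given for the fine-tuned network itself, without adding noise to its weights?

McNamara & Balcan (2017) study fine-tuning for threshold networks with one hidden layer. They use the source risk to choose an angle by which each hidden unit may rotate, and prove a PAC-Bayes bound for noisy versions of the resulting networks. They ask whether the Rademacher complexity of the restricted class could give a bound without the noise. We answer all three questions for Gaussian inputs and orthonormal pretrained weights.

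Let $k\ge3$ be odd and let $\hat w_1,\dots,\hat w_k\in\mathbb R^n$ be unit vectors learned on the source task. They form the rows of a matrix $\hat W$. For unit vectors $w_i$ and signs $v\in\{-1,1\}^k$, define the *vote*

$$V(x):=k^{-1/2}\sum_{i=1}^k v_i\,\mathrm{sign}(w_i\cdot x),\qquad \mathrm{sign}(0):=1 .$$

The fine-tuning class $H_\theta$ consists of the hypotheses $\mathrm{sign}(V)$ for which every $w_i$ is within angle $\theta$ of $\hat w_i$. The class $H_0$ fixes the representation. Since $v$ is free, $H_{\pi/2}$ amounts to learning from scratch.

A target task $T$ is a distribution of pairs $(x,y)$ with $x\sim\mathcal N(0,I_n)$ and $y\in\{-1,1\}$. Let $R_T(h)$ be the risk of $h$, and let $\hat R_T(h)$ be its empirical risk on $m$ independent examples. Define

$$\mathrm{Gap}_m(H):=\mathbb E\sup_{h\in H}|R_T(h)-\hat R_T(h)|,\qquad \mathfrak R_m(H):=\mathbb E\sup_{h\in H}\frac1m\sum_{j=1}^m\sigma_jh(x_j),$$

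where the $\sigma_j$ are independent fair signs. The letters $c,C$ denote positive absolute constants, and $c_\epsilon,C_\epsilon$ depend only on $\epsilon$. Their values may change between occurrences. Matrix norms are operator norms unless marked otherwise.

Section 2 reviews earlier work. Section 3 gives a risk bound for deterministic fine-tuning, and Section 4 shows that it is sharp. Section 5 applies the results to transfer and to storage capacity. Section 6 concludes, and Section 7 contains the longer proofs.

## 2. Background

Several risk bounds for fine-tuning depend on the distance from the pretrained weights (Gouk et al., 2021; Li & Zhang, 2021). They use Lipschitz activations and do not apply to threshold units. Sohn et al. (2024) study memorization in a different model, where a small ReLU network is added to the pretrained one.

Without any restriction, our networks have VC dimension $O(nk\log k)$ (Baum & Haussler, 1989). For threshold networks with one hidden layer, specially arranged inputs attain this order (Sakurai, 1993). For inputs in general position, the construction of Baum (1988) stores order $nk$ examples.

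The number of *random* examples that a majority network, or committee machine, can store is a classical question in statistical physics. Mitchison & Durbin (1989) proved an upper bound of $O(\log k)$ examples per weight. In the tree machine the hidden units read disjoint inputs, and Monasson & Zecchina (1995) predicted a capacity of $(16/\pi)\sqrt{\log k}$ per weight for large $k$. Urbanczik (1997) predicted the same order for the fully connected machine. The divergence has since been regarded as a feature that separates sign activations from smoother ones (Zavatone-Veth & Pehlevan, 2021). Stojnic (2023) improved the rigorous bounds for small trees. To our knowledge, neither a width-independent upper bound for the tree nor a logarithmic lower bound for the fully connected machine on random inputs has appeared.

Our upper bounds start from the margin analysis of voting classifiers (Schapire et al., 1998; Koltchinskii & Panchenko, 2002). The main new step shows that separated units automatically produce a margin on most inputs. That step removes correlations by conditioning, an idea also used by Eldan (2020). Our estimate for one unit is related to work on hyperplane tessellations (Plan & Vershynin, 2014; Dirksen et al., 2022).

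Our lower bounds combine boosting (Freund, 1995) with Baum's use of nearly canceling pairs of units. We also use the idea of Frieze (1990) of strengthening a weak second moment estimate by concentration.

## 3. Fine-Tuning with Deterministic Hypotheses

Suppose the pretrained units are far enough apart that fine-tuning cannot bring two of them together. Theorem 1 gives two sufficient sample sizes. The first shrinks with the radius. The second replaces the factor $\log k$ of the VC bound by a factor that depends only on the accuracy and on the separation and conditioning of the units. Orthogonality is not required.

**Theorem 1.** *Suppose $\|\hat W\|^2\le\kappa$ and the lines spanned by the $\hat w_i$ are pairwise at angle at least $2\theta+2\eta$, where $\eta>0$. Let $\epsilon\in(0,1/2]$ and $A:=\kappa/(\epsilon\eta)$. Then $\mathrm{Gap}_m(H_\theta)\le\epsilon$ for every target task with standard Gaussian inputs, provided that either*

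$$\text{(a)}\ \ m\ge A^C\big(k+n\min\{\theta^2k^{3/2},\theta k\}\big)\qquad\text{or}\qquad\text{(b)}\ \ m\ge C\epsilon^{-2}nk\log A .$$

The proof uses two lemmas, proved in Sections 7.1 and 7.2.

**Lemma 1.** *Let $r_m(\theta)$ be the Rademacher complexity of the functions $\mathrm{sign}(w\cdot x)$ with $w$ in a spherical cap of angular radius $\theta\le\pi$. Then*

$$r_m(\theta)\le C\min\{(\theta^2n/m)^{1/3},(\theta n/m)^{1/2}\}.$$

**Lemma 2.** *Under the assumptions of Theorem 1, there is $\beta=A^{-C}$ such that every network in $H_\theta$ satisfies $\Pr(|V(x)|\le\beta)\le\epsilon/2$.*

*Proof of Theorem 1.* Let $\phi_-(t):=\min\{1,(-t/\beta)_+\}$ and $\phi_+(t):=\phi_-(t-\beta)$. Then $\phi_-\le\mathbf 1(t<0)\le\phi_+$, and the two functions agree outside $[-\beta,\beta]$. Write $\hat{\mathbb E}$ for the sample mean. By Lemma 2,

$$|R_T(h)-\hat R_T(h)|\le\frac\epsilon2+\max\big\{(\mathbb E-\hat{\mathbb E})\phi_-(yV),\ (\hat{\mathbb E}-\mathbb E)\phi_+(yV)\big\}.$$

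Cover the parameters by $M$ cells, each of which fixes $v$ and confines every $w_i$ to a cap of radius $\rho$. Within a cell the units vary independently, so the votes have Rademacher complexity $\sqrt k\,r_m(\rho)$. By symmetrization and contraction, the supremum of either deviation over a cell has mean at most $2\sqrt k\,r_m(\rho)/\beta$. Changing one example changes that supremum by at most $1/m$. The bounded differences inequality therefore gives

$$\mathrm{Gap}_m(H_\theta)\le\frac\epsilon2+\frac{2\sqrt k}{\beta}r_m(\rho)+\sqrt{\frac{\log 2M}{2m}} .$$

For (a), take $\rho=\theta$ and $M=2^k$, and apply Lemma 1. For (b), take $\rho=\beta^2$ and $M\le2^k(C/\rho)^{nk}$. The middle term is then at most $C\sqrt{nk/m}$, and $\log 2M\le Cnk\log A$. □

## 4. Sharp Sample Complexity at Every Radius

We now take the pretrained weights to be orthonormal. With the convention $1/0=\infty$, define

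$$D(\theta):=k+n\min\{\theta^2k^{3/2},\theta k\}\,\Lambda(\theta),\qquad \Lambda(\theta):=\log\Big(2+\min\Big\{k,\frac1{(\pi/4-\theta)_+}\Big\}\Big).$$

Theorem 2 shows that well below $D(\theta)$ examples the class fits almost all of a set of random labels. Well above it, every hypothesis in the class generalizes.

**Theorem 2.** *Let the $\hat w_i$ be orthonormal, $n\ge2k$, $\theta\in[0,\pi/2]$ and $\epsilon\in(0,1/2]$. For standard Gaussian inputs:*

1. *If $m\ge C_\epsilon D(\theta)$, then $\mathfrak R_m(H_\theta)\le\epsilon$, and $\mathrm{Gap}_m(H_\theta)\le\epsilon$ for every target task.*
2. *If $m\le c_\epsilon D(\theta)$, then $\mathfrak R_m(H_\theta)\ge1-\epsilon$. Hence $\mathrm{Gap}_m(H_\theta)\ge(1-\epsilon)/2$ for the task with independent fair labels.*

*Proof of part 1.* For $\theta<\pi/4$, apply Theorem 1 with $\kappa=1$ and $\eta=\pi/4-\theta$. If $\theta\le\pi/8$, use (a). If $\theta>\pi/8$, then $D(\theta)$ has order $nk\Lambda(\theta)$. In that case use (b) when $\pi/4-\theta\ge1/k$, and the VC bound otherwise. Finally, $\mathfrak R_m\le2\,\mathrm{Gap}_m$ for the task with fair labels. □

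Part 2 is proved in Section 7.3. Table 1 lists the regimes and the way in which the network overfits in each.

*Table 1. The order of $D(\theta)$ for large $k$.*

| Radius | Order of $D(\theta)$ | How random labels are fitted |
|---|---|---|
| $\theta\le n^{-1/2}k^{-1/4}$ | $k$ | choosing the output signs |
| $n^{-1/2}k^{-1/4}\le\theta\le k^{-1/2}$ | $n\theta^2k^{3/2}$ | each unit controls the points nearest its boundary |
| $k^{-1/2}\le\theta\le\pi/8$ | $n\theta k$ | each unit acquires a small bias toward the labels |
| $\theta=\pi/4-\eta$, $1/k\le\eta\le\pi/8$ | $nk\log(1/\eta)$ | pairs of units nearly cancel |
| $\theta\ge\pi/4-1/k$ | $nk\log k$ | pairs of units nearly cancel |

The radius $\pi/4$ is the first at which two units can meet. At any fixed smaller radius, the sample complexity per weight is bounded independently of $k$. At $\pi/4$ it already has the same order as for learning from scratch.

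## 5. Applications

### 5.1. From Source Risk to Target Sample Size

McNamara & Balcan (2017, Theorem 4) choose the radius $\theta=\pi\sqrt{2(k-1)}\,R$. Here $R$ is the source risk plus the error of a shared representation, multiplied by a distributional constant. In the setting of Theorem 2, and for $\theta\le\pi/8$, uniform convergence over their class therefore takes order

$$k+n\min\{R^2k^{5/2},\,Rk^{3/2}\}$$

target examples, compared with $nk\log k$ from scratch. So a small source risk does yield an improved bound for deterministic hypotheses.

Their PAC-Bayes complexity term is $O(k)$ at fixed noise levels, whatever the input dimension. By Theorem 2, the deterministic class has sample complexity $O(k)$ only when $\theta=O(n^{-1/2}k^{-1/4})$. For fixed $k$ and $\theta>0$, no bound on its generalization gap can be independent of $n$ and vanish as $m$ grows.

### 5.2. Storage Capacity of Committee Machines

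A network *stores* a sample if it classifies every example correctly. In this section inputs are standard Gaussian and labels are independent fair signs. The capacity is the largest number of examples per weight that can be stored with high probability, as the input dimension grows with $k$ fixed.

In the tree machine, each hidden unit reads its own block of $d$ coordinates, so there are $N=kd$ weights. Its units can never meet, and the argument of Theorem 1 becomes very short.

**Theorem 3.** *For every odd $k$ and every $d$, if $m\ge CN$ then the tree committee machine can store $m$ random examples with probability at most $e^{-cm}$.*

*Proof.* For any weights, $\sqrt k\,yV$ is a sum of $k$ independent fair signs. Thus $\mathbb EV^2=1$ and $\mathbb EV^4\le3$. The Paley–Zygmund inequality and symmetry give $\Pr(yV\le-1/2)\ge3/32$.

Let $\phi(t):=\min\{1,(-2t)_+\}$. A network that stores the sample has $\hat{\mathbb E}\phi(yV)=0$, whereas $\mathbb E\phi(yV)\ge3/32$. On the other hand, symmetrization, contraction and Lemma 1 in dimension $d$ give

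$$\mathbb E\sup(\mathbb E-\hat{\mathbb E})\phi(yV)\le4\sqrt k\cdot C\sqrt{d/m}=4C\sqrt{N/m}.$$

This is at most $1/32$ when $m/N$ is a large enough constant. By bounded differences, the supremum then reaches $3/32$ with probability at most $e^{-cm}$. □

In the fully connected machine the weight vectors in $\mathbb R^n$ are unrestricted. Its units can cancel, and this attains the Mitchison–Durbin order.

**Theorem 4.** *Let $k\ge3$ be odd and $n\ge2k$. If $m\le c\,nk\log k$, the fully connected committee machine can store $m$ random examples with probability at least $1-Ce^{-cn/\log k}$. If $m\ge C\,nk\log k$, this probability is at most $2^{-m/2}$.*

The proof is in Section 7.4. The predicted order $\sqrt{\log k}$ is thus too large for the tree machine and too small for the fully connected one. These statements concern growth in $k$. They do not rule out the replica formulas being good approximations at moderate widths.

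## 6. Conclusion

For Gaussian inputs, orthonormal pretrained weights and $n\ge2k$, we determined the sample complexity of uniform convergence for fine-tuned majority networks at every radius. The factor $\log k$ appears only when units can nearly cancel. The same distinction separates the capacities of the two classical committee machines.

We have not optimized the dependence on $\epsilon$, and we prove exact storage only for unrestricted weights. Other open questions are the limiting capacity of the tree machine, whether an efficient algorithm can attain the logarithmic capacity, and the behavior of deeper networks.

## 7. Additional Proofs

Besides standard concentration, symmetrization and contraction inequalities (Boucheron et al., 2013), we use the following published results.

**(F1)** (Boucheron et al., 2013, Theorem 6.12.) If $N=\sup_f\sum_jf(X_j)$, with independent $X_j$ and $0\le f\le1$, then $\log\mathbb Ee^N\le(e-1)\mathbb EN$. Consequently the maximum of $M$ such variables, each of mean at most $\nu$, has mean at most $2\nu+\log M$.

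**(F2)** (Chatterjee, 2009, Theorem 2.2.) Let $F$ be a $C^2$ function of a standard Gaussian vector with $\|\nabla F\|\le\kappa_1$ and $\|\nabla^2F\|\le\kappa_2$. Its law is within total variation distance $2\sqrt5\,\kappa_1\kappa_2/\mathrm{Var}F$ of the normal law with the same mean and variance.

**(F3)** (Sudakov minoration for signs; Talagrand, 2014, Chapter 5.) Suppose $M$ vectors $t$ have entries bounded by $b$ in absolute value and pairwise Euclidean distances at least $a$. Then $\mathbb E\max_t\sum_j\sigma_jt_j\ge c\min\{a\sqrt{\log M},a^2/b\}$.

**(F4)** (Talagrand, 1996, Theorem 1.4.) Let $\Xi=\max_f\sum_jf(X_j)$ over a finite class, with independent $X_j$, $|f|\le b$ and $\mathbb E\max_f\sum_jf(X_j)^2\le\nu$. Then

$$\Pr(|\Xi-\mathbb E\Xi|\ge t)\le C\exp\big(-c(t/b)\log(1+tb/\nu)\big).$$

**(F5)** (See Vershynin, 2018.) Let $Z$ be an $s\times d$ standard Gaussian matrix. For a fixed matrix $B$, $\mathbb E\|BZ\|^2\le C(\|B\|_F^2+d\|B\|^2)$. If $s\le d/4$, the smallest singular value of $Z$ is at least $\sqrt d/4$ except with probability $e^{-d/32}$.

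### 7.1. Proof of Lemma 1

Assume $\theta>0$. For a unit vector $w$, let $N_\tau(w)$ be the largest number of sample points whose sign can be changed by rotating $w$ through an angle at most $\tau$. We first show that

$$\mathbb EN_\tau(w)\le Cm(\tau^2n/m)^{1/3}\qquad\text{for }0<\tau\le\min\{1,n/m\}.\tag1$$

Write $x_j=b_jw+z_j$ with $z_j\perp w$. A rotated vector is proportional to $w+u$, with $u\perp w$ and $\|u\|\le2\tau$. A change of sign requires $|b_j|\le|u\cdot z_j|$. Let $Z$ have rows $z_j$, and let $B$ be diagonal with entries $\mathbf 1(|b_j|>\delta)/|b_j|$. Then

$$N_\tau(w)\le\#\{j:|b_j|\le\delta\}+4\tau^2\|BZ\|^2 .$$

We have $\mathbb E\|B\|_F^2\le m/\delta$ and $\|B\|\le1/\delta$, and $B$ is independent of $Z$. So (F5) gives $\mathbb EN_\tau(w)\le C(m\delta+\tau^2m/\delta+\tau^2n/\delta^2)$. Taking $\delta=(\tau^2n/m)^{1/3}\ge\tau$ proves (1).

If $\theta\le\min\{1,n/m\}$, the first term of the minimum in the lemma is the smaller one, and $r_m(\theta)\le2\mathbb EN_\theta/m$ suffices. If $\theta>1$ and $n\ge m$, the claim is trivial.

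It remains to treat $\tau:=n/m<\min\{1,\theta\}$, where the second term is the smaller one. Put $\theta_l=2^{-l}\theta$, and let $L$ be the first index with $\theta_L\le\tau$. Choose $\theta_l$-nets $T_l$ of the cap with $\log|T_l|\le Cnl$, where $T_0$ is the center. Link each point of $T_l$ to a nearest point of $T_{l-1}$.

Along a link, the change in $\sum_j\sigma_j\mathrm{sign}(w\cdot x_j)$ is a sum of independent centered terms, each bounded by 2 and of variance at most $C\theta_l$. By Bernstein's inequality, the expected maximum over the links of level $l$ is at most

$$C\big(\sqrt{m\theta_lnl}+nl\big)\le Cl\sqrt{m\theta_ln},$$

because $m\theta_l\ge n/2$. These bounds sum to at most $C\sqrt{m\theta n}$.

The remaining error is at most $2\max_{w\in T_L}N_\tau(w)$. By (1) and (F1) its mean is at most $CnL$. This is at most $C\sqrt{m\theta n}$, since $2^L\le2\theta m/n$. Divide by $m$. □

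### 7.2. Proof of Lemma 2

The units may be strongly correlated, since they may all rotate toward a common direction. We condition on a small subspace to remove such correlations. We then show that the conditional vote has enough variance and is approximately normal.

Note that $\kappa\ge1$, $\theta+\eta\le\pi/4$ and $A\ge2$. It suffices to obtain probability $11\epsilon$ for some $\beta\ge A^{-C}$, and then replace $\epsilon$ by $\epsilon/22$.

Let unit vectors $\tilde u_i$ have Gram matrix $\Gamma$, and let functions $f_i$ have coefficients $a_{i\ell}$ in the orthonormal Hermite basis. Then

$$\mathrm{Var}\sum_if_i(\tilde u_i\cdot x)=\sum_{\ell\ge1}\sum_{i,j}a_{i\ell}a_{j\ell}\Gamma_{ij}^\ell\ \le\ \|\Gamma\|\sum_i\mathrm{Var}f_i .\tag2$$

The inequality holds because, by the Schur product theorem, each entrywise power of $\Gamma$ is positive semidefinite with norm at most $\|\Gamma\|$.

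**Step 1: the subspace.** Let $W$ have rows $w_i$, and put $L:=1000\kappa/\eta^4$ and $J_0:=\{1,\dots,k\}$. Given $J_l$, consider the submatrix of $W$ with rows in $J_l$. Let $U_l$ be the span of its right singular vectors whose squared singular values exceed $L$. Then $\dim U_l\le|J_l|/L$. Writing $P$ for orthogonal projection, set

$$J_{l+1}:=\{i\in J_l:\|P_{U_l}\hat w_i\|>1/5\}.$$

Since $\sum_i\|P_{U_l}\hat w_i\|^2\le\kappa\dim U_l$, we have $|J_{l+1}|\le|J_l|/4$. Let $U:=\sum_lU_l$ and $z:=P_Ux$. Then $\dim U\le4k/(3L)$ and $\|WP_{U^\perp}\|^2\le L$.

For $i\in J_l\setminus J_{l+1}$, the projection of $w_i$ onto $U_l^\perp$ has norm at least $\cos\theta-1/5\ge1/2$. After normalization, these projections have a Gram matrix of norm at most $4L$.

Let $\rho$ be square integrable for the Gaussian measure. Applying (2) conditionally on $P_{U_l}x$ shows that $\sum_{i\in J_l\setminus J_{l+1}}v_i\rho(w_i\cdot x)$ has expected conditional variance at most $4Lk4^{-l}\|\rho\|_2^2$. Conditioning on $z$ can only reduce this quantity. Summing over $l$ by Minkowski's inequality gives

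$$\mathbb E\,\mathrm{Var}\Big(k^{-1/2}\sum_iv_i\rho(w_i\cdot x)\,\Big|\,z\Big)\le16L\|\rho\|_2^2.\tag3$$

**Step 2: the conditional variance.** Put $u_i:=P_{U^\perp}w_i$. Units with $u_i=0$ are constant given $z$, and we omit them in this step. Let $\Gamma$ be the Gram matrix of the vectors $\tilde u_i:=u_i/\|u_i\|$.

The set $I:=\{i:\|P_U\hat w_i\|\le\eta^2/9\}$ misses at most $81\kappa\dim U/\eta^4\le k/8$ indices. For $i\in I$,

$$u_i\cdot\hat w_i\ge\cos\theta-\eta^2/9\ge\cos(\theta+\eta/2)\ge1/2 .$$

Hence the lines spanned by the $u_i$, $i\in I$, are pairwise at angle at least $\eta$. The line of any other $u_j$ is at angle less than $\eta/2$ from at most one of them. Deleting all such members of $I$ leaves a set $I'$ of size at least $3k/4$, for which

$$|\Gamma_{ij}|\le e^{-\eta^2/8}\quad(i\in I',\ j\ne i),\qquad\sum_{i\in I'}\Gamma_{ij}^2\le4L\quad\text{for every }j .$$

Given $z$, unit $i$ computes $\mathrm{sign}(\tilde u_i\cdot x-t_i)$, where $t_i=-w_i\cdot z/\|u_i\|$. Fix an integer $Q\ge2$. Let $\tau_i$ be the sum of the squared Hermite coefficients of this function in degrees $\ell\ge Q$. In the identity in (2), discard the degrees below $Q$ and the block with $i,j\notin I'$. Both are nonnegative. Since $\sum_\ell|a_{i\ell}a_{j\ell}|\le1$,

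$$\mathrm{Var}(V\mid z)\ge\frac1k\sum_{i\in I'}\tau_i-\frac2k\sum_{i\in I'}\sum_{j\ne i}|\Gamma_{ij}|^Q\ge\frac1k\sum_{i\in I'}\tau_i-8Le^{-\eta^2(Q-2)/8}.\tag4$$

Two standard Gaussians with correlation $\cos\alpha\ge0$ lie on opposite sides of $t$ with probability

$$\frac1\pi\int_0^\alpha e^{-t^2/(1+\cos s)}\,ds\ge\frac\alpha\pi e^{-t^2}.$$

For $t=t_i$, twice this probability equals $\sum_\ell a_{i\ell}^2(1-\cos^\ell\alpha)$, which is at most $\tau_i+Q\alpha^2/2$. Taking $\alpha=e^{-t_i^2}/(2Q)$ gives $\tau_i\ge e^{-2t_i^2}/(6Q)$.

Each $|w_i\cdot z|$ exceeds $\sqrt{2\log(1/\epsilon)}$ with probability at most $\epsilon$. By Markov's inequality, with probability at least $1-4\epsilon$ this happens for at most $k/4$ indices. In that event at least $k/2$ indices in $I'$ have $t_i^2\le8\log(1/\epsilon)$. The first term of (4) is then at least $\epsilon^{16}/(12Q)$.

Take $Q=\lceil A^C\rceil$, with $C$ large enough that the last term of (4) is at most $\epsilon^{16}/(48Q)$. Then

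$$\Pr\big(\mathrm{Var}(V\mid z)\ge s_0^2\big)\ge1-4\epsilon,\qquad s_0^2:=\epsilon^{16}/(16Q).\tag5$$

**Step 3: normal approximation.** Put $\beta:=\epsilon s_0$ and $\delta:=\epsilon\beta^2/(16L)$. Let $\tilde V$ be the vote with $\mathrm{sign}(t)$ replaced by $\tanh(t/\delta)$, and let $Y:=V-\tilde V$. The two activations have squared Gaussian $L^2$ distance at most $\delta$. So (3) gives $\mathbb E\,\mathrm{Var}(Y\mid z)\le\epsilon\beta^2$, and therefore

$$\Pr\big(|Y-\mathbb E(Y\mid z)|>\beta\big)\le\epsilon,\qquad\Pr\big(\mathrm{Var}(Y\mid z)>s_0^2/4\big)\le\epsilon .$$

Together with (5), this shows that $\mathrm{Var}(\tilde V\mid z)\ge s_0^2/4$ with probability at least $1-5\epsilon$. Fix such a $z$.

As a function on $U^\perp$, $\tilde V$ has gradient norm at most $\sqrt L/\delta$ and Hessian norm at most $L/(\delta^2\sqrt k)$. The quantities $L$, $1/\delta$ and $1/s_0$ are bounded by fixed powers of $A$. So there is an absolute constant $C'$ such that, when $k\ge A^{C'}$, (F2) places the conditional law of $\tilde V$ within total variation distance $\epsilon$ of a normal law. Any interval of length $4\beta$ then has conditional probability at most $5\epsilon$.

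If $|V|\le\beta$ and $|Y-\mathbb E(Y\mid z)|\le\beta$, then $\tilde V$ lies in such an interval, determined by $z$. Thus $\Pr(|V|\le\beta)\le11\epsilon$.

If instead $k<A^{C'}$, then $|V|\ge k^{-1/2}>A^{-C'}$ always, because $k$ is odd. □

### 7.3. Proof of Theorem 2, Part 2

We prove $\mathfrak R_m(H_\theta)\ge1-8\epsilon$, which suffices after rescaling $\epsilon$. We write $y_j$ for the random labels. The complexity is nondecreasing in $\theta$. It is nonincreasing in $m$, as one sees by averaging over subsamples. We may assume $n\ge C_\epsilon$, since otherwise $D(\theta)$ is bounded and the claim is vacuous for small $c_\epsilon$.

Take $\hat w_i=e_i$. Call the first $k$ coordinates of an input its *pivots*, and write $z\in\mathbb R^d$ for the others, where $d=n-k\ge n/2$. Let $Z$ have rows $z_1,\dots,z_m$. We build the network from blocks of one of two kinds.

A *single block* is a unit with weight proportional to $e_i+u$, where $u\in\mathbb R^d$ and $\|u\|\le\theta$. With pivot $b$, it computes $f=\pm\mathrm{sign}(b+u\cdot z)$. There are $K=k$ such blocks.

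A *paired block* uses two units, say the first two, with output signs $+1$ and $-1$ and weights proportional to

$$\frac{e_1+e_2}{\sqrt2}\pm\delta\,\frac{e_1-e_2}{\sqrt2}+u,\qquad\|u\|\le\sqrt\delta,\quad0<\delta\le1 .$$

Let $b,b^*$ be the normalized sum and difference of the two pivots. They are independent standard Gaussians. Almost surely the two signed outputs add up to $2f_u$, where

$$f_u=\mathrm{sign}(b^*)\,\mathbf 1\big(|b+u\cdot z|<\delta|b^*|\big).\tag6$$

Given $z$, this is nonzero with probability at most $\delta$. Each unit has rotated through an angle $\alpha$ with

$$\cos2\alpha\ge\frac{(1+\delta)^2}{1+\delta+\delta^2}-1\ge\frac\delta3 .$$

The block is therefore allowed in $H_\theta$ if $\delta\ge6(\pi/4-\theta)_+$. There are $K=(k-1)/2$ paired blocks and one spare unit.

For either kind, example $j$ is classified correctly if $y_j\sum_if_i(x_j)>0$, where the sum runs over blocks. Each block has its own pivots, so it has fresh randomness even though $Z$ is shared.

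Fix a family of choices $f$ for a block, and let $p=1$ for single blocks and $p=3\delta$ for paired blocks. Call $Z$ *good* if, with expectations taken over the pivots,

$$\mathbb E\max_f\frac1m\sum_jf(x_j)^2\le p,\qquad\mathbb E\max_f\frac1m\sum_ja_jf(x_j)\ge\gamma:=4\epsilon^{-3/2}\sqrt{p/K}.\tag7$$

The second inequality is required for every $a\in[-1,1]^m$ such that $S:=\{j:|a_j|\ge1/2\}$ has at least $\epsilon m$ elements. The first is automatic for single blocks.

**Lemma 3.** *If $Z$ is good with probability at least $1-\epsilon$, then $\mathfrak R_m(H_\theta)\ge1-8\epsilon$.*

*Proof.* Fix the labels and a good $Z$. Put $B:=\sqrt{Kp/\epsilon}$, and choose the blocks in turn. Let $t_j$ be $y_j/B$ times the sum at $x_j$ of the blocks chosen so far. Define $\psi(t):=\log(1+e^{1-t})$ and $\Phi:=m^{-1}\sum_j\psi(t_j)$.

While at least $\epsilon m$ of the $t_j$ are below 1, choose the next block to maximize $\sum_ja_jf(x_j)$, where $a_j=-y_j\psi'(t_j)$. Since $|\psi'|\le1$ everywhere and $|\psi'|\ge1/2$ on $(-\infty,1]$, (7) applies. As $\psi''\le1/4$, the conditional expected decrease of $\Phi$ is at least

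$$\frac\gamma B-\frac p{8B^2}\ge\frac2{\epsilon K}.$$

Initially $\Phi<2$, and always $\Phi\ge0$. So the expected number of steps is at most $\epsilon K$, and all blocks are used with probability at most $\epsilon$.

If we stop earlier, give each unused block $u=0$, with output sign $+1$ for single blocks. At each example their sum has conditional mean zero and variance at most $Kp=\epsilon B^2$. It therefore destroys a margin $t_j\ge1$ with probability at most $\epsilon$.

The expected fraction of errors is thus at most $3\epsilon$ for good $Z$, and at most $4\epsilon$ overall. □

We now treat the regimes in turn.

**Output signs.** Use single blocks $f=\pm\mathrm{sign}(b)$. By Khintchine's inequality, the second expectation in (7) is at least $\sqrt{\epsilon/(8m)}$. This proves the result for $m\le\epsilon^4k/128$. It remains to handle the second term of $D(\theta)$.

**Bounded width.** If $k\le C_\epsilon$, that term is at most $C_\epsilon n\theta^2$. Let $m\le c_\epsilon n\theta^2$. By (F5), with probability at least $1-\epsilon$ there is a $u$ with $u\cdot z_j=y_j/\sqrt\epsilon$ for all $j$ and $\|u\|\le4\sqrt{m/(\epsilon d)}\le\theta$. Give every unit this $u$ and output sign $+1$. Each unit errs at a given example with probability at most $\epsilon$, so the majority errs with probability at most $2\epsilon$. From now on, $k$ is as large as needed in terms of $\epsilon$.

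**Symmetrizing a single block.** Consider the family $\mathrm{sign}(b+u\cdot z)$ with $\|u\|\le\theta$. Let $b_j'$ be independent copies of the pivots, and put

$$\xi_j(u):=\mathrm{sign}(b_j+u\cdot z_j)-\mathrm{sign}(b_j'+u\cdot z_j).$$

The symmetry $(b,u)\mapsto(-b,-u)$ gives $\mathbb E\max_u\sum_ja_j\xi_j(u)\le2\,\mathbb E\max_f\sum_ja_jf(x_j)$. Exchanging $b_j$ and $b_j'$ reverses the sign of $\xi_j$, so we may insert independent signs $\sigma_j$. By contraction,

$$\mathbb E\max_f\sum_ja_jf(x_j)\ge\frac14\,\mathbb E\max_u\sum_{j\in S'}\sigma_j\xi_j(u)\tag8$$

for any $S'\subseteq S$, which may depend on $b$ and $b'$.

**Radius $\theta\le k^{-1/2}$.** Let $\epsilon^4k/128<m\le c_\epsilon n\theta^2k^{3/2}$. Put $\delta:=320\epsilon^{-5/2}/\sqrt k\le1/4$ and

$$J:=\{j:|b_j|\le\delta,\ b_j'>1\}.$$

Each index lies in $J$ independently with a probability $q\in[\delta/10,\delta]$. For small $c_\epsilon$ we have $\delta m\le d/8$ and $128\delta^3m\le\theta^2d$. For large $k$ we also have $q\epsilon m\ge1$, and $\delta m$ is as large as needed.

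Let $E$ be the event that $|J|\le2\delta m$ and the rows of $Z$ in $J$ have smallest singular value at least $\sqrt d/4$. Chebyshev's inequality and (F5) give $\Pr(E^c)\le\epsilon/8$. Hence $\Pr(E^c\mid Z)\le1/8$ with probability at least $1-\epsilon$. Fix such a $Z$.

On $E$, for any signs $\sigma_j$ there is a $u$ of norm at most $\theta$ with $u\cdot z_j=2\delta\sigma_j$ on $J$. For this $u$, $\xi_j(u)=\sigma_j-1$ on $J$. With $S'=J\cap S$, the right side of (8) is therefore at least $\frac14\mathbb E[|J\cap S|\mathbf 1_E]$.

Since $\mathbb E|J\cap S|^2\le2(q|S|)^2$, the Cauchy–Schwarz inequality bounds this below by $q|S|/8\ge\delta\epsilon m/80=\gamma m$. So $Z$ is good. By monotonicity in $\theta$, the result also follows for $\theta\le C_\epsilon k^{-1/2}$.

**Larger radii.** We handle two cases together. In each we choose a scale $s$ and an $s/2$-separated set $T$ of allowed vectors $u$. The stated sizes are available by a volume comparison.

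- If $C_\epsilon k^{-1/2}\le\theta\le\pi/4-1/12$, use single blocks with $s=\theta$ and $|T|=2^d$. Let $\xi_j$ be as above.
- If $\theta>\pi/4-1/12$, use paired blocks with $s=\delta:=\max\{6(\pi/4-\theta)_+,k^{-1/2}\}\le1/2$. Restrict them to $u\in T$, where $|T|=\lceil\delta^{-d/2}\rceil$. Let $\xi_j(u)$ be the indicator in (6). It is independent of $\mathrm{sign}(b_j^*)$, so (8) with $S'=S$ holds by contraction.

Put $A_0:=16/\epsilon$. For distinct $u,u'\in T$, call $j$ *typical* if

$$|u\cdot z_j|\le A_0,\qquad|u'\cdot z_j|\le A_0,\qquad|(u-u')\cdot z_j|\ge s/A_0 .$$

An index is atypical with probability at most $\epsilon/4$. By Chernoff's bound, every pair has at most $\epsilon m/2$ atypical indices, except with probability $|T|^2e^{-\epsilon m/12}$.

For typical $j$ we have $\Pr(\xi_j(u)\ne\xi_j(u')\mid Z)\ge c_\epsilon s$. For single blocks, consider the event that $b_j$ lies between the two thresholds and $b_j'>A_0$. For paired blocks, consider $|b_j^*|\in[1/2,1]$. Then the values of $b_j$ that activate $u$ but not $u'$ include an interval of length $\delta/A_0$ within $[-A_0-1,A_0+1]$.

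Thus, for every admissible $S$, each pair differs at an expected number of indices of $S$ that is at least $\mu:=\zeta sm$. Here $\zeta\le\epsilon/2$ is a positive constant depending only on $\epsilon$. Now take

$$m=\big\lceil\zeta'\,k\,(s/p)\log|T|\big\rceil,$$

where $\zeta'>0$ is small in terms of $\epsilon$. The quantity $ks^2/p$ equals $k\theta^2$ in the first case and is at least $\sqrt k/3$ in the second. Having fixed $\zeta'$, we may therefore assume $\log|T|\le\mu/32$. This makes the failure probability above at most $\epsilon$ for large $n$. With (F1), it also gives the first inequality of (7) for paired blocks.

Another Chernoff bound shows that, with probability at least $1-|T|^2e^{-\mu/8}\ge1/2$, every pair differs at $\mu/2$ or more indices of $S$. By (8) and (F3), the second expectation in (7) is at least

$$\frac{c\sqrt{\mu\log|T|}}m\ge c\sqrt{\frac{\zeta p}{\zeta'k}} .$$

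This exceeds $\gamma$ when $\zeta'$ is small enough, so Lemma 3 applies. Finally, $m\ge c_\epsilon nk\theta$ in the first case, where $\Lambda(\theta)\le C$. In the second, $m\ge c_\epsilon nk\log(1/\delta)\ge c_\epsilon nk\Lambda(\theta)$. Monotonicity in $m$ completes the proof. □

### 7.4. Proof of Theorem 4

For $m\ge n$, each unit realizes at most $(em/n)^n$ sign patterns. The network therefore realizes at most $2^k(em/n)^{nk}$ labelings. This is at most $2^{m/2}$ when $m\ge Cnk\log k$, which proves the second claim.

For the first claim, we fit most examples with thin paired blocks and then repair the rest. We need $y_j\sum_if_i(x_j)\ge1$ for every $j$.

**Repair blocks.** Almost surely, any $n$ or fewer inputs are linearly independent. Given $J$ with $|J|\le n-1$, choose $w$ orthogonal to exactly those inputs with indices in $J$. Choose $w'$ with $w'\cdot x_j=y_j$ on $J$. For small $\tau>0$, the block

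$$\tfrac12\big[\mathrm{sign}((w+\tau w')\cdot x)-\mathrm{sign}((w-\tau w')\cdot x)\big]$$

equals $y_j$ on $J$ and zero on the other examples. This is Baum's construction. It settles the case of bounded $k$, after reducing $c$.

So assume that $k$ is large, and set

$$\lambda:=\log k,\qquad m:=\lfloor10^{-6}nk\lambda\rfloor,\qquad\delta:=6400/k,\qquad\mu:=\delta m .$$

**A family of nearly disjoint blocks.** We use the blocks (6). The ball of radius $\sqrt\delta$ contains a $\delta^{3/4}$-separated set of size at least $\delta^{-d/4}\ge e^{n\lambda/16}$. Take a subset $T$ of size $\lceil e^{2\mu}\rceil$.

Call $j$ *exceptional* for distinct $u,u'\in T$ if $|u\cdot z_j|>1$ or $|(u-u')\cdot z_j|<\delta^{7/8}$. This has probability at most $2\delta^{1/8}$. By Chernoff's bound, except with probability $e^{-\mu}$, every pair has at most $4\delta^{1/8}m$ exceptional indices. Fix such a $Z$ and the labels.

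Say that $u$ is *active* at $j$ if $f_u(x_j)\ne0$. This has probability at most $\delta$, and at least $\delta/20$ if $|u\cdot z_j|\le1$. At a nonexceptional index, both $u$ and $u'$ can be active only if $|b_j^*|>\delta^{-1/8}/2$. The probability that both are active is then at most $2\delta^{9/8}$. Hence

$$\sum_j\Pr(u\text{ and }u'\text{ are both active at }j)\le6\delta^{1/8}\mu .\tag9$$

**One step.** Let $S$ be any set of at least $m/\lambda$ indices, and put $a:=\sqrt{m/|S|}\in[1,\sqrt\lambda]$. Let $G(u)$ count the $j\in S$ with $y_jf_u(x_j)=1$. Let $B(u)$ count all $j$ with $y_jf_u(x_j)=-1$. We claim that

$$\Xi:=\max_{u\in T}\,[aG(u)-\lambda B(u)]\ge\mu/400\tag{10}$$

except with probability $Ce^{-c\mu/\lambda^2}$ over the pivots of the block.

Define $\omega_j(u)$ to be $a$ if $j$ is counted by $G(u)$, zero if it is counted by $B(u)$, and 1 otherwise. Then $1-\delta/2\le\mathbb E\omega_j(u)\le1+a\delta/2$. Let

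$$\Omega(u):=\prod_j\frac{\omega_j(u)}{\mathbb E\omega_j(u)} .$$

Under the probability measure with density $\Omega(u)$, we have $B(u)=0$, and $G(u)$ is a sum of independent Bernoulli variables. Their means are at most $a\delta$ on $S$, and at least $a\delta/50$ on half of $S$. So the mean of $G(u)$ lies in $[\mu/(100a),\mu/a]$. By Chebyshev's inequality, the event

$$E_u:=\{B(u)=0,\ \mu/(200a)\le G(u)\le2\mu/a\}$$

has probability at least $1/2$ under this measure. On $E_u$, $\Omega(u)\le a^{2\mu/a}(1-\delta/2)^{-m}\le e^{2\mu}$.

For $u\ne u'$, the covariance of $\omega_j(u)$ and $\omega_j(u')$ is at most $a^2\Pr(\text{both active at }j)+a^2\delta^2$. Using (9) and independence over $j$,

$$\mathbb E\,\Omega(u)\Omega(u')\le\exp(14\lambda\delta^{1/8}\mu).$$

Thus $Y:=\sum_u\Omega(u)\mathbf 1_{E_u}$ satisfies $\mathbb EY\ge|T|/2$ and $\mathbb EY^2\le2|T|^2\exp(14\lambda\delta^{1/8}\mu)$. It follows that

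$$\Pr(\Xi\ge\mu/200)\ge\Pr(Y>0)\ge\tfrac18\exp(-14\lambda\delta^{1/8}\mu).\tag{11}$$

Each example contributes at most $\lambda$ in absolute value to the score in (10), and contributes only when $u$ is active there. By (F1), the maximum over $T$ of the number of active indices has mean at most $5\mu$. So (F4) gives

$$\Pr(|\Xi-\mathbb E\Xi|\ge\mu/800)\le Ce^{-c\mu/\lambda^2}.$$

For large $k$ this is smaller than the right side of (11), because $\lambda^3\delta^{1/8}\to0$ and $\mu/\lambda^2\ge cn/\lambda\to\infty$. Hence $\mathbb E\Xi\ge3\mu/800$, and the same concentration bound proves (10).

**Assembling the network.** Start with all indices in $S$. While $|S|\ge m/\lambda$, use a fresh block with the maximizing $u$ in (10), and delete from $S$ the indices counted by $G(u)$. Let $B_{\rm tot}$ be the sum of the values $B(u)$ so far, and put

$$\Psi:=2\sqrt{m|S|}+\lambda B_{\rm tot}.$$

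By concavity of the square root, each step decreases $\Psi$ by at least $\Xi$. Initially $\Psi=2m$. So, as long as (10) holds, the process stops within $800/\delta=k/8$ steps, with $|S|<m/\lambda$ and $B_{\rm tot}\le2m/\lambda$. The total failure probability is at most $e^{-\mu}+Cke^{-c\mu/\lambda^2}\le Ce^{-cn/\log k}$.

Let $\nu_j$ be $\mathbf 1(j\in S)$ plus the number of chosen blocks that vote against $y_j$ at $x_j$. Giving example $j$ a further $\nu_j$ correct votes makes its margin at least 1. We have $\nu_j\le k/8+1$ and $\sum_j\nu_j\le3m/\lambda\le(n-1)k/4$. At least $k/4$ pairs of units remain.

List each index $j$ consecutively $\nu_j$ times, and distribute the list cyclically among the remaining pairs. No pair receives an index twice or receives more than $n-1$ indices. Turning each pair into the corresponding repair block stores the whole sample. □

## References

Baum, E. B. On the capabilities of multilayer perceptrons. *Journal of Complexity*, 4:193–215, 1988.

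Baum, E. B. and Haussler, D. What size net gives valid generalization? *Neural Computation*, 1:151–160, 1989.

Boucheron, S., Lugosi, G., and Massart, P. *Concentration Inequalities*. Oxford University Press, 2013.

Chatterjee, S. Fluctuations of eigenvalues and second order Poincaré inequalities. *Probability Theory and Related Fields*, 143:1–40, 2009.

Dirksen, S., Mendelson, S., and Stollenwerk, A. Sharp estimates on random hyperplane tessellations. *SIAM Journal on Mathematics of Data Science*, 4, 2022.

Eldan, R. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probability Theory and Related Fields*, 176, 2020.

Freund, Y. Boosting a weak learning algorithm by majority. *Information and Computation*, 121:256–285, 1995.

Frieze, A. On the independence number of random graphs. *Discrete Mathematics*, 81:171–175, 1990.

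Gouk, H., Hospedales, T. M., and Pontil, M. Distance-based regularisation of deep networks for fine-tuning. In *International Conference on Learning Representations*, 2021.

Koltchinskii, V. and Panchenko, D. Empirical margin distributions and bounding the generalization error of combined classifiers. *Annals of Statistics*, 30:1–50, 2002.

Li, D. and Zhang, H. R. Improved regularization and robustness for fine-tuning in neural networks. In *Advances in Neural Information Processing Systems*, 2021.

McNamara, D. and Balcan, M.-F. Risk bounds for transferring representations with and without fine-tuning. In *International Conference on Machine Learning*, 2017.

Mitchison, G. J. and Durbin, R. M. Bounds on the learning capacity of some multi-layer networks. *Biological Cybernetics*, 60, 1989.

Monasson, R. and Zecchina, R. Weight space structure and internal representations: a direct approach to learning and generalization in multilayer neural networks. *Physical Review Letters*, 75:2432, 1995.

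Plan, Y. and Vershynin, R. Dimension reduction by random hyperplane tessellations. *Discrete & Computational Geometry*, 51:438–461, 2014.

Sakurai, A. Tighter bounds of the VC-dimension of three-layer networks. In *World Congress on Neural Networks*, 1993.

Schapire, R. E., Freund, Y., Bartlett, P., and Lee, W. S. Boosting the margin: a new explanation for the effectiveness of voting methods. *Annals of Statistics*, 26:1651–1686, 1998.

Sohn, J., Kwon, D., An, S., and Lee, K. Memorization capacity for additive fine-tuning with small ReLU networks. arXiv:2408.00359, 2024.

Stojnic, M. Capacity of the treelike sign perceptrons neural networks with one hidden layer: RDT based upper bounds. arXiv preprint, 2023.

Talagrand, M. New concentration inequalities in product spaces. *Inventiones Mathematicae*, 126:505–563, 1996.

Talagrand, M. *Upper and Lower Bounds for Stochastic Processes*. Springer, 2014.

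Urbanczik, R. Storage capacity of the fully-connected committee machine. *Journal of Physics A*, 30:L387, 1997.

Vershynin, R. *High-Dimensional Probability*. Cambridge University Press, 2018.

Zavatone-Veth, J. A. and Pehlevan, C. Activation function dependence of the storage capacity of treelike neural networks. *Physical Review E*, 103:L020301, 2021.
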